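\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{bm,amsmath,amssymb,amsthm}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\rad}{rad}
\newcommand{\Prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|_2}
\def\R{\mathbb{R}} \def\Sph{\mathbb{S}}
\def\TT{\mathcal{T}} \def\CC{\mathcal{C}} \def\VV{\mathcal{V}} \def\NN{\mathcal{N}}
\def\va{\bm{a}} \def\vb{\bm{b}} \def\ve{\bm{e}} \def\vg{\bm{g}} \def\vh{\bm{h}}
\def\vp{\bm{p}} \def\vq{\bm{q}} \def\vu{\bm{u}} \def\vv{\bm{v}} \def\vw{\bm{w}}
\def\vx{\bm{x}} \def\vy{\bm{y}} \def\vz{\bm{z}} \def\vzero{\bm{0}}
\def\mA{\bm{A}} \def\mI{\bm{I}} \def\mPhi{\bm{\Phi}} \def\mU{\bm{\Upsilon}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Extended Matrix Deviation Inequality for Corrupted Sub-Gaussian Measurements}
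\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the extended matrix deviation inequality of Chen and Liu, on which their guarantees for recovery from corrupted sub-Gaussian measurements rest. The known proof establishes sub-Gaussian increments in three stages and then invokes Talagrand's majorizing measure theorem. We show that the increments need no probabilistic analysis of their own. One algebraic identity bounds each increment by the norm of a $2\times2$ matrix, and this norm is controlled by concentration at three fixed vectors. We also prove the required form of Talagrand's theorem, tail bound included, in about a page, from a telescoping sum and Jensen's inequality. The full inequality is thus derived from the scalar inequalities of Hoeffding and Bernstein.
\end{abstract}

\section{Introduction}
In corrupted sensing one observes
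\begin{equation}\label{model}
\vy=\mPhi\vx^\star+\vv^\star+\vz
\end{equation}
for a known matrix $\mPhi\in\R^{m\times n}$, and seeks to separate a structured signal $\vx^\star$ from a structured corruption $\vv^\star$ despite the noise $\vz$. Convex programs succeed at this task when the extended matrix $\mU=[\mPhi,\mI_m]$ does not shrink any possible error vector too much. Foygel and Mackey \cite{FM} treated Gaussian $\mPhi$. Chen and Liu \cite{CL} treated sub-Gaussian $\mPhi$, and all their guarantees come from one theorem \cite[Theorem 1]{CL}. It bounds the process
\begin{equation}\label{process}
X_{\vu}:=\nm{\mU\vu}-\nm{\vu},\qquad \vu\in\R^{n+m},
\end{equation}
on an arbitrary bounded set in terms of the Gaussian complexity of that set.

\subsection{Contribution}
We reprove this theorem with its original hypotheses and conclusions. The proof in \cite{CL} has two parts, and we simplify both.
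\begin{itemize}
\item The first part shows that \eqref{process} has sub-Gaussian increments. In \cite[Appendix C]{CL} this is done for one unit vector, then for two unit vectors, and then for two arbitrary vectors. The middle stage separates two ranges of deviations, discards an event on which a denominator is small, and needs three further concentration estimates. We keep only the opening estimate, for $\nm{\mU\vu}^2$ at a fixed $\vu$. The identity \eqref{identity} and a union bound over three vectors replace everything after it.
\item The second part passes from increments to suprema, and in \cite{CL} it is a citation of the majorizing measure theorem. A reader who accepts that citation needs only Appendices \ref{app:theorem} and \ref{app:increments}. Appendix \ref{app:comparison} removes the citation by a direct argument, which uses no partitions, covering numbers, Sudakov minoration, or Gaussian concentration.
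\end{itemize}

\subsection{Related Work}
Earlier work falls into two groups, one for each part of the proof.

\subsubsection{Deviation of Random Matrices on Sets}
The plan of proving sub-Gaussian increments and then applying Talagrand's theorem is due to Schechtman \cite{Sch} for Gaussian matrices and to Liaw \textit{et al.} \cite{LMPV} for sub-Gaussian ones. Earlier sub-Gaussian bounds appear in \cite{KM,MPT,Dirksen}. The three-stage argument originates in \cite{LMPV} and is the simplest earlier proof that we know. It is presented in \cite[Section 9.1]{HDP}, and it was adapted by Chen and Liu \cite{CL} to the extended matrix, by Jeong \textit{et al.} \cite{JLPY} to obtain the optimal dependence on the sub-Gaussian norm, and by Plan and Vershynin \cite{PV} to independent columns.

We retain two ideas of \cite{LMPV}: factoring a difference of squared norms, and using the triangle inequality when the distortion is large. Controlling a matrix on a subspace through finitely many vectors is also standard, see, e.g., \cite{BDDW}. Our addition is the deterministic Lipschitz estimate \eqref{lipschitz}, which lets this standard device do all the probabilistic work.

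\subsubsection{Comparison of Sub-Gaussian and Gaussian Processes}
Talagrand's theorem \cite{Tal} has received several short proofs, among them those of van Handel \cite{vH}, Liu \cite{Liu}, and Zadik \cite{Zadik}. Zadik expresses the Gaussian width as the integrated error of least squares estimation in Gaussian noise \cite[Proposition 2.3]{Zadik}, and Pathak and Zhivotovskiy \cite{PZ} found such an identity for convex sets. Step 1 of Appendix \ref{app:comparison} is a dyadic form of their identity. A similar telescoping appears in \cite{vH}. Chaining with relative entropy was developed in \cite{AB,AAV,ZTL}, and the entropy computation in our Step 2 is a discrete relative of Duncan's formula \cite{Duncan}.

Closest to Appendix \ref{app:comparison} is the work of Khribch and Ch\'erief-Abdellatif \cite{KC}, who compare expected suprema through the Bayes risk of a prior observed in Gaussian noise. They also mention a note of Zhivotovskiy that uses projection integrals and testing, which we have not seen. In place of priors and posteriors we use one explicit random walk on the index set. This gives a bound for each realization of the process, so the expectation and the tail are obtained together.

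\subsection{Organization}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} states the inequality, Section \ref{sec:recovery} recalls how it yields the recovery guarantees, and Section \ref{sec:conclusion} concludes. The appendices contain the proof of the inequality.

\section{Preliminaries}\label{sec:prelim}
The letters $C,c,c'$ stand for positive absolute constants, not necessarily the same at each occurrence. Logarithms are natural, and $\Sph^{d-1}$ is the Euclidean unit sphere of $\R^d$.

\subsection{Convex Geometry}
The \emph{Gaussian complexity} and the \emph{radius} of a nonempty bounded set $\TT\subset\R^d$ are
\[
\gamma(\TT):=\E\sup_{\vu\in\TT}|\ip{\vg}{\vu}|\quad\text{and}\quad\rad(\TT):=\sup_{\vu\in\TT}\nm{\vu},
\]
where $\vg\sim\NN(\vzero,\mI_d)$. Since $\E|\ip{\vg}{\vu}|=\sqrt{2/\pi}\,\nm{\vu}$, we have
\begin{equation}\label{radius}
\rad(\TT)\le\tfrac32\gamma(\TT).
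\end{equation}

\subsection{High-Dimensional Probability}
For $\alpha\in\{1,2\}$ and a random variable $Y$, put $\|Y\|_{\psi_\alpha}:=\inf\{L>0:\E\exp(|Y|^\alpha/L^\alpha)\le2\}$. For a random vector $\vx\in\R^n$, put $\|\vx\|_{\psi_2}:=\sup_{\va\in\Sph^{n-1}}\|\ip{\vx}{\va}\|_{\psi_2}$. The vector is \emph{sub-Gaussian} if this norm is finite, and \emph{isotropic} if $\E\ip{\vx}{\va}^2=\nm{\va}^2$ for all $\va$.

We use Talagrand's theorem in the following form. With unspecified constants it is well known \cite{Tal}, \cite[Theorem 4.1]{LMPV}. It is proved in full in Appendix \ref{app:comparison}.

\begin{fact}[Talagrand's Comparison Inequality]\label{fact:comparison}
Let $(Z_{\vu})_{\vu\in\R^d}$ be a random process with continuous paths such that $Z_{\vzero}=0$ and $\|Z_{\vu}-Z_{\vw}\|_{\psi_2}\le M\nm{\vu-\vw}$ for some $M>0$ and all $\vu,\vw$. Then, for every nonempty bounded $\TT\subset\R^d$ and every $t\ge0$,
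\[
\E\sup_{\vu\in\TT}|Z_{\vu}|\le20M\gamma(\TT)
\quad\text{and}\quad
\Prob{\sup_{\vu\in\TT}|Z_{\vu}|>M\big[20\gamma(\TT)+4t\rad(\TT)\big]}\le e^{-t^2}.
\]
\end{fact}

\section{Extended Matrix Deviation Inequality}\label{sec:main}
The following is \cite[Theorem 1]{CL}.

\begin{theorem}[Extended Matrix Deviation Inequality]\label{thm:main}
Suppose that the rows $\mA_1,\dots,\mA_m$ of $\mA\in\R^{m\times n}$ are independent, centered, isotropic, and sub-Gaussian, and put $K=\max_i\|\mA_i\|_{\psi_2}$. For a nonempty bounded set $\TT\subset\R^n\times\R^m$, define
\[
D(\TT):=\sup_{(\va,\vb)\in\TT}\Big|\nm{\mA\va+\sqrt m\,\vb}-\sqrt m\sqrt{\nm{\va}^2+\nm{\vb}^2}\Big|.
\]
Then $\E D(\TT)\le CK^2\gamma(\TT)$. Moreover, for each $t\ge0$, with probability at least $1-e^{-t^2}$,
\[
D(\TT)\le CK^2\big[\gamma(\TT)+t\rad(\TT)\big].
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:theorem}.
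\end{proof}

From now on $\mPhi=\mA/\sqrt m$, so that $D(\TT)=\sqrt m\sup_{\vu\in\TT}|X_{\vu}|$. Isotropy and Jensen's inequality give $\exp(1/K^2)\le2$, and hence $K\ge6/5$.

\begin{remark}[Other random matrices]\label{rem:general}
The distribution of $\mU$ enters the proof only through the bound
\begin{equation}\label{pointwise}
\Prob{\big|\nm{\mU\vu}^2-1\big|>\varepsilon}\le4\exp\{-\min(\varepsilon^2,\varepsilon)/L^2\}\quad\text{for all unit vectors $\vu$ and all $\varepsilon>0$},
\end{equation}
which holds here with $L=CK^2/\sqrt m$. Any random matrix obeying \eqref{pointwise} therefore satisfies $\|X_{\vu}-X_{\vw}\|_{\psi_2}\le CL\nm{\vu-\vw}$. For example, the increment bound for independent columns \cite[Theorem 4.1]{PV} follows from the one-vector estimate \cite[Lemma 4.7]{PV}.
\end{remark}

\begin{remark}[Dependence on $K$]
By \cite[Theorem 1.3]{JLPY}, independent centered variables with $\E|Y_i|\le2$ and $\|Y_i\|_{\psi_1}\le\kappa^2$, where $\kappa\ge6/5$, satisfy
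\[
\Prob{\Big|\frac1m\sum_{i=1}^mY_i\Big|>\varepsilon}\le2\exp\left\{-\frac{cm\min(\varepsilon^2,\varepsilon)}{\kappa^2\log\kappa}\right\}.
\]
Using this with $\kappa=\sqrt2K$ in place of Fact \ref{fact:bernstein} in Appendix \ref{app:increments} gives \eqref{pointwise} with $L=CK\sqrt{(\log K)/m}$. Thus $K^2$ may be replaced by $K\sqrt{\log K}$ in Theorem \ref{thm:main}.
\end{remark}

\section{Recovery From Corrupted Measurements}\label{sec:recovery}
For completeness we recall how Chen and Liu deduce their recovery guarantees \cite[Theorems 2--4]{CL}. This section is not used in the proof of Theorem \ref{thm:main}.

Let $f$ and $g$ be norms on $\R^n$ and $\R^m$, with dual norms $f^*,g^*$ and with maxima $\alpha_f,\alpha_g$ on the Euclidean unit spheres. For $\lambda,\tau_1,\tau_2>0$, consider three procedures:
\begin{enumerate}
\item minimize $f(\vx)$ subject to $g(\vv)\le g(\vv^\star)$ and $\nm{\vy-\mPhi\vx-\vv}\le\delta$, or do the same with the roles of signal and corruption exchanged;
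\item minimize $f(\vx)+\lambda g(\vv)$ subject to $\nm{\vy-\mPhi\vx-\vv}\le\delta$;
\item minimize $\frac12\nm{\vy-\mPhi\vx-\vv}^2+R(\vx,\vv)$, where $R(\vx,\vv):=\tau_1f(\vx)+\tau_2g(\vv)$.
\end{enumerate}
The noise condition is $\nm{\vz}\le\delta$ for the first two. For the third it is $\tau_1\ge\beta f^*(\mPhi^T\vz)$ and $\tau_2\ge\beta g^*(\vz)$, with a fixed $\beta>1$. The cones $\CC_1,\CC_2,\CC_3$ consist of the pairs $(\va,\vb)$ that satisfy, respectively,
\[
\max\{\ip{\va}{\vp},\ip{\vb}{\vq}\}\le0,\qquad
\ip{\va}{\vp}+\lambda\ip{\vb}{\vq}\le0,\qquad
\tau_1\ip{\va}{\vp}+\tau_2\ip{\vb}{\vq}\le R(\va,\vb)/\beta
\]
for all subgradients $\vp\in\partial f(\vx^\star)$ and $\vq\in\partial g(\vv^\star)$. Put $\gamma_j:=\gamma(\CC_j\cap\Sph^{n+m-1})$.

\begin{corollary}[Stable Recovery]
Suppose that $\sqrt m\ge CK^2\gamma_j+\epsilon$ with $\epsilon>0$. With probability at least $1-\exp(-\gamma_j^2)$, whenever the noise condition holds, the error $\vh=(\hat\vx-\vx^\star,\hat\vv-\vv^\star)$ of procedure $j$ obeys
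\[
\nm{\vh}\le\frac{2\delta\sqrt m}{\epsilon}\quad(j=1,2),\qquad
\nm{\vh}\le\frac{2m(\beta+1)(\tau_1\alpha_f+\tau_2\alpha_g)}{\beta\epsilon^2}\quad(j=3).
\]
\end{corollary}

\begin{proof}
Theorem \ref{thm:main} with $t=\gamma_j$ gives $\nm{\mU\vu}\ge\epsilon\nm{\vu}/\sqrt m$ for all $\vu\in\CC_j$, with the stated probability. For $j=1,2$, the point $\vu^\star=(\vx^\star,\vv^\star)$ is feasible, so $\vh\in\CC_j$ and $\nm{\mU\vh}\le2\delta$. For $j=3$, optimality and the bound $\ip{\mU\vh}{\vz}\le R(\vh)/\beta$ give
\[
0\le\tfrac12\nm{\mU\vh}^2\le R(\vu^\star)-R(\vu^\star+\vh)+R(\vh)/\beta\le(1+1/\beta)(\tau_1\alpha_f+\tau_2\alpha_g)\nm{\vh},
\]
which also shows that $\vh\in\CC_3$. In each case the upper and lower bounds on $\nm{\mU\vh}$ combine to give the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have derived the extended matrix deviation inequality from scalar concentration by elementary means. The identity block of the extended matrix contributes one linear term to the estimate for a fixed vector and plays no further role. For other measurement models it is enough to verify \eqref{pointwise}.

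\appendices

\section{Two Scalar Concentration Inequalities}

\begin{fact}[Hoeffding's Inequality {\cite[Theorem 2.6.3]{HDP}}]\label{fact:hoeffding}
If $\xi_1,\dots,\xi_m$ are independent and centered with $\|\xi_i\|_{\psi_2}\le K$, and $\nm{\vb}\le1$, then $\Prob{|\sum_ib_i\xi_i|>t}\le2\exp(-ct^2/K^2)$ for all $t>0$.
\end{fact}

\begin{fact}[Bernstein's Inequality {\cite[Theorem 2.8.2]{HDP}}]\label{fact:bernstein}
If $Y_1,\dots,Y_m$ are independent and centered with $\|Y_i\|_{\psi_1}\le B$, then $\Prob{|\frac1m\sum_iY_i|>t}\le2\exp\{-cm\min(t^2/B^2,t/B)\}$ for all $t>0$.
\end{fact}

\section{Proof of Theorem \ref{thm:main}}\label{app:theorem}
The theorem rests on the following increment bound, which is \cite[Lemma 5]{CL} after rescaling. Its new proof is in Appendix \ref{app:increments}.

\begin{lemma}[Sub-Gaussian Increments]\label{lem:increments}
For $\mA$ as in Theorem \ref{thm:main} and $\mU=[\mA/\sqrt m,\mI_m]$, the process \eqref{process} satisfies
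\[
\|X_{\vu}-X_{\vw}\|_{\psi_2}\le\frac{CK^2}{\sqrt m}\nm{\vu-\vw}\quad\text{for all }\vu,\vw\in\R^{n+m}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The process $Z_{\vu}=\sqrt mX_{\vu}$ is continuous and vanishes at the origin. By Lemma \ref{lem:increments}, Fact \ref{fact:comparison} applies to it with $M=CK^2$. Since $D(\TT)=\sup_{\vu\in\TT}|Z_{\vu}|$, both assertions follow.
\end{proof}

\section{Proof of Lemma \ref{lem:increments}}\label{app:increments}
Fix $\vu\ne\vw$ and a two-dimensional subspace $\VV$ containing both. Let
\[
Q(\vp,\vq):=\ip{\mU\vp}{\mU\vq}-\ip{\vp}{\vq},\qquad
\Delta:=\max_{\vp,\vq\in\VV\cap\Sph^{n+m-1}}|Q(\vp,\vq)|,\qquad
\rho(\varepsilon):=\min(\varepsilon,\sqrt\varepsilon).
\]
We bound the increment by $\rho(\Delta)$ for every realization of $\mU$, and then show that $\rho(\Delta)$ is sub-Gaussian.

\medskip
\noindent\textbf{Step 1: A deterministic bound.}
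We have the identity
\begin{equation}\label{identity}
\big(\nm{\vu}+\nm{\vw}\big)(X_{\vu}-X_{\vw})=Q(\vu-\vw,\vu+\vw)-\big(\nm{\mU\vu}-\nm{\mU\vw}\big)(X_{\vu}+X_{\vw}),
\end{equation}
because both sides equal $(\nm{\vu}+\nm{\vw})(\nm{\mU\vu}-\nm{\mU\vw})-\nm{\vu}^2+\nm{\vw}^2$. For nonzero $\vp\in\VV$,
\[
|X_{\vp}|=\frac{|Q(\vp,\vp)|}{\nm{\mU\vp}+\nm{\vp}}\le\Delta\nm{\vp},
\]
so $|X_{\vu}+X_{\vw}|\le\Delta(\nm{\vu}+\nm{\vw})$. Also $|Q(\vu-\vw,\vu+\vw)|\le\Delta\nm{\vu-\vw}(\nm{\vu}+\nm{\vw})$, and
\begin{equation}\label{triangle}
\big|\nm{\mU\vu}-\nm{\mU\vw}\big|\le\nm{\mU(\vu-\vw)}\le\sqrt{1+\Delta}\,\nm{\vu-\vw}.
\end{equation}
Inserting these three bounds into \eqref{identity} gives $|X_{\vu}-X_{\vw}|\le\Delta(1+\sqrt{1+\Delta})\nm{\vu-\vw}$. The same bound without the leading factor $\Delta$ follows from \eqref{triangle} and the triangle inequality. Hence
\begin{equation}\label{lipschitz}
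|X_{\vu}-X_{\vw}|\le\min(\Delta,1)\big(1+\sqrt{1+\Delta}\big)\nm{\vu-\vw}\le3\rho(\Delta)\nm{\vu-\vw}.
\end{equation}

\medskip
\noindent\textbf{Step 2: Concentration at three vectors.}
For a fixed unit vector $\ve=(\va,\vb)$, put $\xi_i=\ip{\mA_i}{\va}$ and expand the square, as in \cite{CL}:
\[
Q(\ve,\ve)=\frac1m\sum_{i=1}^m(\xi_i^2-\E\xi_i^2)+\frac2{\sqrt m}\sum_{i=1}^mb_i\xi_i.
\]
The $\xi_i$ are independent and centered, with $\|\xi_i\|_{\psi_2}\le K$ and $\|\xi_i^2-\E\xi_i^2\|_{\psi_1}\le2\|\xi_i^2\|_{\psi_1}\le2K^2$. Apply Fact \ref{fact:bernstein} to the first term and Fact \ref{fact:hoeffding} to the second, each at level $\varepsilon/2$. Since $K\ge1$,
\begin{equation}\label{onevector}
\Prob{|Q(\ve,\ve)|>\varepsilon}\le4\exp\{-cm\rho(\varepsilon)^2/K^4\}\quad\text{for all }\varepsilon>0.
\end{equation}

Let $\ve_1,\ve_2$ be an orthonormal basis of $\VV$, and let $\ve_3=(\ve_1+\ve_2)/\sqrt2$. Then $\Delta$ is the operator norm of the symmetric matrix $(Q(\ve_i,\ve_j))_{i,j\le2}$, whose off-diagonal entry is $Q(\ve_3,\ve_3)-\frac12Q(\ve_1,\ve_1)-\frac12Q(\ve_2,\ve_2)$. Bounding the diagonal and off-diagonal parts separately gives
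\[
\Delta\le3\max_{j\le3}|Q(\ve_j,\ve_j)|.
\]
By \eqref{onevector} and a union bound, $\Prob{\Delta>\varepsilon}\le12\exp\{-c'm\rho(\varepsilon)^2/K^4\}$. As $\rho$ is an increasing bijection of $[0,\infty)$, this says that $Y:=c'm\rho(\Delta)^2/K^4$ satisfies $\Prob{Y>t}\le12e^{-t}$ for all $t>0$. Thus
\[
\E e^{Y/13}=1+\int_0^\infty e^t\,\Prob{Y>13t}\,dt\le2,
\]
that is, $\|\rho(\Delta)\|_{\psi_2}\le CK^2/\sqrt m$. Together with \eqref{lipschitz}, this proves the lemma. \qed

\section{Proof of Fact \ref{fact:comparison}}\label{app:comparison}
By scaling, take $M=1$. By continuity, the supremum over $\TT$ is an increasing limit of maxima over a fixed sequence of finite subsets, so we may take $\TT$ finite. Adding the origin to $\TT$ changes none of the quantities involved. We therefore assume $\vzero\in\TT$, and also $r:=\rad(\TT)>0$, since otherwise there is nothing to prove.

Let $\Pi(\vy)$ be the point of $\TT$ nearest to $\vy$, with ties broken by a fixed order. Fix $s>0$ and put $s_k=2^{-k}s$. Let $\vg,\vg_1,\vg_2,\dots$ be independent standard Gaussian vectors, independent of the process, and let $\E_{\vg}$ denote expectation over these vectors alone. Given $\vu\in\TT$, define two random sequences in $\TT$ by $\vu_0=\vw_0=\vzero$ and
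\[
\vu_k=\Pi(\vu+s_k\vg_k),\qquad \vw_k=\Pi(\vw_{k-1}+s_k\vg_k)\qquad(k\ge1).
\]
The first approaches $\vu$, with error $\eta_k:=\E_{\vg}\nm{\vu_k-\vu}^2$. The second is a random walk that does not depend on $\vu$. We sum the increments of the process along the first sequence and compare them with those along the second.

\medskip
\noindent\textbf{Step 1: Summing the errors.}
For $\sigma>0$, let
\[
h(\sigma):=\E_{\vg}\max_{\vp\in\TT}\Big[\ip{\vg}{\vp-\vu}-\frac{\nm{\vp-\vu}^2}{2\sigma}\Big].
\]
Choosing $\vp=\vu$ shows that $h\ge0$, and dropping the quadratic term shows that $h\le\gamma(\TT)$. By completing the square, the maximum is attained at $\vp=\Pi(\vu+\sigma\vg)$. Using the maximizer for $\sigma=s_k$ as a candidate for $\sigma=s_{k-1}=2s_k$ gives $h(s_{k-1})\ge h(s_k)+\eta_k/(4s_k)$ for $k\ge1$. These inequalities telescope, and $\eta_0\le r^2$, so
\begin{equation}\label{errors}
S:=\sum_{k\ge0}\frac{\eta_k}{s_k}\le\frac{r^2}{s}+4\gamma(\TT).
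\end{equation}

\medskip
\noindent\textbf{Step 2: Changing the measure.}
We claim that, for every function $F:\TT\times\TT\to\R$ and every $k\ge1$,
\begin{equation}\label{change}
\E_{\vg}F(\vu_{k-1},\vu_k)\le\log\E_{\vg}e^{F(\vw_{k-1},\vw_k)}+\sum_{j=1}^k\frac{\eta_{j-1}}{2s_j^2}.
\end{equation}
The sequences $(\vu+s_j\vg_j)_{j=1}^k$ and $(\vw_{j-1}+s_j\vg_j)_{j=1}^k$ have the respective densities
\[
p(\vy_1,\dots,\vy_k)=\prod_{j=1}^k\varphi_j(\vy_j-\vu),\qquad
q(\vy_1,\dots,\vy_k)=\prod_{j=1}^k\varphi_j\big(\vy_j-\Pi(\vy_{j-1})\big),
\]
where $\varphi_j$ is the density of $\NN(\vzero,s_j^2\mI_d)$ and $\vy_0=\vzero$. Since $\vg_j$ is centered and independent of $\vu_{j-1}$,
\[
\int p\log\frac pq=\sum_{j=1}^k\E_{\vg}\frac{\nm{\vu-\vu_{j-1}+s_j\vg_j}^2-\nm{s_j\vg_j}^2}{2s_j^2}=\sum_{j=1}^k\frac{\eta_{j-1}}{2s_j^2}.
\]
For $H=F(\Pi(\vy_{k-1}),\Pi(\vy_k))$, Jensen's inequality gives $\int p\,[H-\log(p/q)]\le\log\int q\,e^H$, which is \eqref{change}.

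\medskip
\noindent\textbf{Step 3: Summing the increments.}
Take $F(\vp,\vq)=(Z_{\vp}-Z_{\vq})^2/\nm{\vp-\vq}^2$, with $F(\vp,\vp)=0$, and set
\[
W_k:=\E_{\vg}e^{F(\vw_{k-1},\vw_k)},\qquad W:=\sum_{k\ge1}2^{-k}W_k.
\]
These variables depend on the process but not on $\vu$. The increment hypothesis says that $\E e^{F(\vp,\vq)}\le2$ for each fixed pair, so $\E W\le2$ by Fubini's theorem.

Fix a realization of the process. Since $\TT$ is finite and $\eta_k\to0$ by \eqref{errors}, we have $\E_{\vg}Z_{\vu_k}\to Z_{\vu}$. Therefore
\begin{align*}
|Z_{\vu}|&\le\sum_{k\ge1}\E_{\vg}|Z_{\vu_k}-Z_{\vu_{k-1}}|\\
&\le\sum_{k\ge1}\E_{\vg}\Big[s_kF(\vu_{k-1},\vu_k)+\frac{\nm{\vu_k-\vu_{k-1}}^2}{4s_k}\Big]\\
&\le\sum_{k\ge1}s_k\log W_k+\sum_{j\ge1}\frac{\eta_{j-1}}{2s_j^2}\sum_{k\ge j}s_k+\sum_{k\ge1}\frac{\eta_k+\eta_{k-1}}{2s_k}\\
&\le s\log W+2S+\tfrac32S.
\end{align*}
The second line is the inequality of arithmetic and geometric means. The third uses \eqref{change} and $\E_{\vg}\nm{\vu_k-\vu_{k-1}}^2\le2\eta_k+2\eta_{k-1}$. The fourth uses the concavity of the logarithm and $\sum_{k\ge j}s_k=2s_j=s_{j-1}$. By \eqref{errors},
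\begin{equation}\label{pathwise}
\max_{\vu\in\TT}|Z_{\vu}|\le14\gamma(\TT)+\frac{7r^2}{2s}+s\log W.
\end{equation}

For the expectation, choose $s=2r$. Since $\E\log W\le\log2$, the mean of the right side of \eqref{pathwise} is at most $14\gamma(\TT)+4r$. For the tail, choose $s=2r/(1+t)$. By Markov's inequality, $\log W\le\log2+t^2\le(1+t)^2$ with probability at least $1-e^{-t^2}$, and on this event the right side is at most $14\gamma(\TT)+4(1+t)r$. Finally, $4r\le6\gamma(\TT)$ by \eqref{radius}, which gives both assertions. \qed

\end{document}
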